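# Consolidated Data Form a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove that attraction to noisy data, balanced by a repulsion of median type, produces a manifold in the literal sense. For samples of a closed manifold under Gaussian noise, we obtain an equilibrium of logarithmically normalized structure-aware filtering by minimizing a strictly convex energy over measures. At small bandwidth and below a sharp noise threshold, its support is a closed $C^1$ submanifold isotopic to the true one, without thickness, holes, or clumps at any scale. The energy uses neither the noise level nor the dimension, which may vary between components. Near a connected manifold there is no other stable equilibrium. Repulsion reduces curvature shrinkage by an explicit factor, and can cancel it up to an error of fourth order. For Gaussian repulsion the theorem is false.

**Index Terms**—Data consolidation, manifold reconstruction, convex optimization, interaction energies, Liouville theorems.

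## 1 Introduction

We prove that data consolidation can turn a finite noisy point cloud into a closed manifold. Our setting is the structure-aware filter (SAF) of Wu et al. [1]. SAF moves an output distribution up the density of the input, as mean shift [2] does, while a repulsion term spreads it out. In its isotropic form it fits no tangent planes and is given no dimension. Wu et al. analyze uniformly sampled hyperplanes with Gaussian kernels. They leave curved data open, and they study their median repulsion only experimentally.

A bound on the distance between the output and the data manifold would not show that the method achieves its purpose. An output can be very close to a surface and still consist of isolated clumps, several sheets, or a sheet with holes. The real question is whether a balance of two isotropic forces creates a continuous structure of the right dimension and topology.

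The answer depends on the repulsion kernel at the origin. We show that it is yes for kernels that behave like $-|x|^\alpha$ with $1\le\alpha<2$, on manifolds of dimension $m>2-\alpha$. This includes median repulsion in every dimension $m\ge2$. The same statement fails for median repulsion on curves, and it fails for Gaussian repulsion.

Our contribution is thus a convex variational principle whose solution is a manifold, together with a classification of the nearby stable equilibria. The proof rests on two Liouville theorems. The first forces a stable state to look like one uniform sheet at the scale of the bandwidth. The second carries uniformity down to arbitrarily small scales, which excludes holes. These results concern equilibria; we do not prove convergence of the time-dependent flow.

## 2 Related Work

SAF descends from locally optimal projection [3], [4]. Faigenbaum-Golovin and Levin [5] study convergence to local solutions and approximation order for a high-dimensional version. Stotko et al. [6] introduce the kernel family used here and prove that it is positive definite. The normalization by logarithmic gradients also appears in conservative drifting models [7]. These works do not show that the output is a manifold.

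Manifold fitting methods do return manifolds, by construction, as ridges, zero sets, or images of projection maps [8], [9], [10]. The closest result is by Qiao and Yao [11]. Given the dimension, they show that a thresholded ridge of the log-density is a normal graph over the true manifold, displaced by half the total variance times the mean curvature vector. This is the shrinkage discussed in [12]. It can also be cancelled by combining several bandwidths; see [11, Section 1.3]. We claim no new minimax rate, and our sample sizes are larger than theirs. Our point is that dimension and topology emerge from an optimization in which neither is encoded.

Convex programs over measures recover finite sets with the right number of points [13]. Attali and Lieutier [14] triangulate orientable manifolds of known dimension by $\ell_1$ minimization over chains, under bounded noise. Our result extends exact support structure from points to free manifolds.

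For interaction energies, Balagué et al. [15] bound the dimension of local minimizers from below. Minimizers supported on spheres are known in radial problems [16], [17]. Under constraints, mass can collapse onto a wall [18] or onto faces of a polytope, where it is a conjecture that the expected dimension is attained [19]. To our knowledge, no earlier result shows that an equilibrium in a smooth field without symmetry fills a closed submanifold of positive dimension and codimension.

We borrow several ideas. Lemma 1(i) is essentially from [15]. The sign exploited in Lemma 3 is the one behind entropy dissipation for positive definite kernels [20]. Deriving regularity from Liouville theorems is classical [21], our point selection is the doubling argument of [22], and (13) is a sampling inequality of the type in [23].

## 3 Method

We formulate the equilibrium problem and state the main theorem (Section 3.1). We then prove it, passing from hyperplanes to curved manifolds (Section 3.2), and give a discrete version (Section 3.3).

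### 3.1 Consolidation as a Convex Program

Let $M\subset\mathbb R^n$ be a compact smooth submanifold without boundary, with components $M_j$ of dimensions $1\le m_j<n$. Let $p_M$ be a smooth positive probability density on $M$. We observe $Y_i=X_i+\sigma\xi_i$, $i=1,\dots,N$, where $X_i\sim p_M$ and $\xi_i\sim\mathcal N(0,I)$ are all independent. The smoothed input is
$$q(x)=\frac1N\sum_i e^{-|x-Y_i|^2/2b^2}.$$
Put $\bar q=\mathbb Eq$ and $s^2=\sigma^2+b^2$. We allow $N=\infty$, meaning $q=\bar q$.

The output is a finite nonnegative measure $\rho$. It repels itself through
$$u=L*\rho,\qquad L(x)=\int_{|x|/h}^\infty\tau^{\alpha-1}e^{-\tau^2/2}\,d\tau .$$
The choices $\alpha=1$ and $\alpha=2$ give the median and mean repulsion kernels of [1]. The general SAF velocity is $\nabla q-\lambda\nabla u$, with a balancing weight $\lambda$. We take $\lambda=\mu q/u$ and divide by $q$, which gives
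$$v=\nabla\log q-\mu\nabla\log u=-\mu\nabla\log\Psi,\qquad \Psi=\frac uQ,\quad Q=q^{1/\mu}.\tag{1}$$
For $\alpha=2$ and $b=h$ this is Equation (2) of [1], up to the factor $h^2$. For other kernels, [1] normalizes by the derivative of the kernel profile, whereas we normalize by the kernel. Our theorems are about (1).

Write $\mathcal R\rho(x)=\int|x-y|^{\alpha-2}d\rho(y)$. We call $\rho\neq0$ *stable* if
$$\mathcal R\rho(x)<\infty,\qquad\nabla\Psi(x)=0,\qquad D^2\Psi(x)\ge0\qquad\text{for all }x\in\operatorname{supp}\rho,\tag{2}$$
where $u$ is differentiated under the integral sign. Thus the output is at rest, and $v$ does not repel a test particle to first order. Stability is unchanged when $\rho$ is multiplied by a positive constant. For measures of infinite mass, we require only the part of $\mathcal R\rho(x)$ near $x$ to be finite.

We compare (2) with the minimization of
$$E(\rho)=\frac12\iint L(x-y)\,d\rho(x)\,d\rho(y)-\int Q\,d\rho\tag{3}$$
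over all finite nonnegative measures on $\mathbb R^n$. Let $\mathbf H$ be the mean curvature vector of $M$, that is, the trace of its second fundamental form.

**Theorem 1.** *Fix $M$, $p_M$, $1\le\alpha<2$, $0<\eta<1$, and $\mu,R,\delta>0$. There are $h_*,C>0$ with the following property. Suppose that $h<h_*$ and that, for every dimension $m$ occurring in $M$,*
$$\mu(\sigma^2+b^2)\le(1-\eta)\frac{m+\alpha-2}{m}\,h^2,\qquad b\ge\eta h,\qquad N\ge h^{-5(m+1)/\eta}.\tag{4}$$
*Then the following hold with probability at least $1-Ch$.*

*(a) $E$ has a unique minimizer $\rho_*$, and it is stable. Its support is exactly*
$$\Gamma=\{x+\phi(x):x\in M\},$$
*where $\phi$ is a $C^1$ normal field with $|D\phi|\le\delta$. This is a closed $C^1$ submanifold isotopic to $M$.*

*(b) The mass is even at every scale below $h$. If $x,y\in\Gamma$, $0<r\le h$ and $|x-y|\le r$, then*
$$\left|\frac{\rho_*(B(x,r))}{\rho_*(B(y,r))}-1\right|\le\delta .$$

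*(c) If $M$ is connected, every stable measure supported within distance $Rh$ of $M$ is a multiple of $\rho_*$.*

*(d) The displacement satisfies $\left|\phi-\tfrac12(1-\mu)s^2\mathbf H\right|\le Ch^4$.*

The constants depend on $p_M$ only through bounds on $\log p_M$ and its derivatives. For example, $\alpha=3/2$, $\mu=1$, $b=h/2$ works for all dimensions at once and for every $\sigma\le0.4h$, with Hausdorff error $O(h^4)$.

### 3.2 Theoretical Analysis

We dilate space so that the repulsion bandwidth is $1$. The letter $h$ then denotes the small parameter, and $M$ has curvature $O(h)$. We write $H^t$ for the $L^2$ Sobolev spaces and $\langle x\rangle=(1+|x|^2)^{1/2}$. Convergence of measures is against compactly supported continuous functions.

#### 3.2.1 Kernel Estimates

Put $w(x)=|x|^{\alpha-2}e^{-|x|^2/2}$ and $\Phi(x)=-|x|^\alpha/\alpha$. The function $\Phi$ is concave. The difference $L-L(0)-\Phi$ is $C^2$, with $i$-th derivatives $O(|x|^{\alpha+2-i})$ near $0$. Moreover,
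$$\nabla L=-xw,\qquad D^2L=-w\Big(I-(2-\alpha+|x|^2)\frac{xx^T}{|x|^2}\Big).\tag{5}$$
The trace of $D^2L$ on any $d$-dimensional subspace is therefore at most $-(d+\alpha-2-|x|^2)w$. On the support of a stable measure we have $\Delta u\ge\Psi\Delta Q$, so
$$(n+\alpha-2)\,w*\rho\le(|\cdot|^2w)*\rho-\Psi\Delta Q.\tag{6}$$

Writing $|x|^{\alpha-2}$ as a Gamma integral gives
$$L(x)=c\int_0^1e^{-|x|^2/2\tau}\,\tau^{\alpha/2-1}(1-\tau)^{-\alpha/2}\,d\tau.\tag{7}$$
Taking the Fourier transform of each Gaussian in $\mathbb R^n$, we get
$$\hat L(\xi)\asymp\langle\xi\rangle^{-n-\alpha},\qquad|\partial^\gamma\hat L|\le C_\gamma\hat L.\tag{8}$$

**Lemma 1.** *Let $d+\alpha>2$ and $t=(d+\alpha)/2$. Consider finite measures supported in a fixed ball of $\mathbb R^d$.*

*(i) If $U=\Phi*\nu+V$, with $V\in C^2$, has a local minimum at $x$, then $\mathcal R\nu(x)<\infty$, $\nabla U(x)=0$ and $D^2U(x)\ge0$.*

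*(ii) Let $\nu_k\to\nu$, $x_k\to x$, $e_k\to e$ and $\mathcal R\nu_k(x_k)\le A$. Then $\mathcal R\nu(x)\le A$, and*
$$\nabla\Phi*\nu_k(x_k)\to\nabla\Phi*\nu(x),\qquad\limsup_k\partial_{e_k}^2\Phi*\nu_k(x_k)\le\partial_e^2\Phi*\nu(x).$$

*(iii) Let $\mathcal R\nu\le A$ on $\operatorname{supp}\nu$. On a ball $B$, let $F=\partial_e\mathcal K*\nu+F_0$, where $|e|=1$, $\mathcal K\in\{\Phi,L\}$ and $F_0\in C^1\cap H^t(B)$. Then $\|\partial_e\nu\|_{H^{-t}}+\|F-F_0\|_{H^t(B)}\le CA$. If $F=0$ and $\partial_eF\ge0$ on $B\cap\operatorname{supp}\nu$, then*
$$\langle\partial_e\nu,\varphi F\rangle\le0\qquad\text{for all }0\le\varphi\in C_c^\infty(B).\tag{9}$$

*Proof.* (i) Symmetric second differences are nonpositive for $\Phi$, and nonnegative for $U$ at $x$. Fatou's lemma excludes an atom at $x$ and gives $-\partial_e^2\Phi*\nu(x)\le\partial_e^2V(x)$. Summing over a basis bounds $\mathcal R\nu(x)$. Since there is no atom, $U$ is differentiable at $x$, so $\nabla U(x)=0$.

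(ii) Remove a ball of radius $r$ about $x$ with a continuous cutoff. The remaining integrals converge. The removed part is nonnegative for $\mathcal R$, is $O(Ar)$ for the gradient, and is nonpositive for the second derivative. Let $r\to0$.

(iii) The mass of $\nu$ is at most $CA$. Hence $\int|\xi|^{2-2t}|\hat\nu|^2=c\int\mathcal R\nu\,d\nu\le CA^2$, which bounds $\nu$ in $H^{1-t}$. After a smooth cutoff, $\partial_e\mathcal K$ has Fourier transform $O(\langle\xi\rangle^{1-2t})$. This proves the norm bounds. Next,
$$\langle\partial_e\nu,\varphi F\rangle=-\int(\varphi\,\partial_eF+F\,\partial_e\varphi)\,d\nu .$$
Indeed, this holds for mollifications of $F$. We may pass to the limit because, on bounded sets, the first two derivatives of the mollified kernels are dominated by $C|x|^{\alpha-2}$. This gives (9). □

We will use (9) with $\varphi=P^{-2}$, where $P(x)=(1+|x|^2/T^2)^a$, $a$ is a positive integer, and $T\ge1$.

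**Lemma 2.** *(i) On $\mathbb R^n$, with $t=(n+\alpha)/2$ and $T$ large depending on $a$,*
$$\langle g,P^{-1}L*(Pg)\rangle\ge c\|g\|_{H^{-t}}^2 .$$
*(ii) On $\mathbb R^m$, with $a\le t$,*
$$\langle P^{-1}|D|^{2t}(PG),G\rangle\ge\big\||D|^tG\big\|_{L^2}^2-CT^{-1}\|G\|_{H^t}^2 .$$

*Proof.* Since $P$ is a polynomial, Leibniz's rule gives, for a Fourier multiplier $f$,
$$P^{-1}f(D)P=f(D)+\sum_{0<|\gamma|\le2a}c_\gamma\frac{\partial^\gamma P}{P}\,(\partial^\gamma f)(D).$$
Multiplication by $\partial^\gamma P/P$ has norm $O(1/T)$ on $H^{\pm t}$. For (i), use (8). For (ii), the derivatives of $|\xi|^{2t}$ of order at most $2a$ are $O(\langle\xi\rangle^{2t})$. The identity extends from test functions to $G\in H^t$ because $P\langle x\rangle^{-m-2t}\in L^2$. □

#### 3.2.2 Hyperplanes

Assume $m+\alpha>2$, and write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{n-m}$. Uniform data on the plane $x''=0$ give, up to a constant factor,
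$$Q_\infty(x)=e^{-\kappa|x''|^2/2},\qquad\kappa=\frac1{\mu s^2}.$$
Let $\ell(z)=\int_{\mathbb R^m}L(y,z)\,dy$ and $\omega(z)=\int_{\mathbb R^m}w(y,z)\,dy$, so that $\nabla\ell=-z\omega$.

By (7), $\ell$ is a mixture of the Gaussians $e^{-|z|^2/2\tau}$, where $\tau$ has the Beta distribution with parameters $\frac{m+\alpha}2$ and $1-\frac\alpha2$. The ratio $\omega/\ell$ is the mean of $1/\tau$ after reweighting by $e^{-|z|^2/2\tau}$. This weight increases with $\tau$, so the ratio is largest at $z=0$:
$$\frac{\omega(z)}{\ell(z)}\le\frac{\omega(0)}{\ell(0)}=\kappa_m:=\frac m{m+\alpha-2}.\tag{10}$$
The mixture also shows that $\ell$ is $C^2$ and positive definite. Condition (4) gives $\kappa\ge\kappa_m/(1-\eta)$.

**Lemma 3.** *Let $\rho$ be stable for $Q_\infty$, be supported in a slab $|x''|\le R$, and satisfy $\sup_x\rho(B(x,1))<\infty$. Then $\rho=dx'\otimes\nu$ for some measure $\nu$. If $\kappa>\kappa_m$, then $\nu$ is a multiple of $\delta_0$.*

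*Proof.* Let $e$ be a unit vector in $\mathbb R^m$, $F=\partial_eu$, and $t=(n+\alpha)/2$. Since $\partial_eQ_\infty=0$, stability gives $F=0$ and $\partial_eF\ge0$ on the support.

By (6) and Lemma 1(iii), the $H^{-t}$ norms of $\partial_e\rho$ and the $H^t$ norms of $F$ on unit balls are uniformly bounded. Take $a=n$ and $g=\partial_e\rho/P\in H^{-t}$. Summing (9) over a partition of unity multiplied by $P^{-2}$ gives
$$\langle g,P^{-1}L*(Pg)\rangle\le0 .$$
By Lemma 2(i), $g=0$. Hence $\rho=dx'\otimes\nu$.

On $\operatorname{supp}\nu$, the normal part of $\nabla\Psi=0$ reads
$$\kappa z\int\ell(z-y)\,d\nu(y)=\int(z-y)\,\omega(z-y)\,d\nu(y).$$
Take the scalar product with $z$, integrate against $\nu$, and symmetrize. With the kernels evaluated at $z-y$,
$$\kappa\iint\ell\,|z|^2=\frac12\iint\omega\,|z-y|^2\le\kappa_m\iint\ell\,(|z|^2-z\cdot y)\le\kappa_m\iint\ell\,|z|^2 .$$
Here we used (10) and then positive definiteness. If $\kappa>\kappa_m$, this forces $z=0$ on $\operatorname{supp}\nu$. □

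Far below the bandwidth, the kernel looks like $\Phi$, and distant mass acts like an unknown polynomial. We control that polynomial as follows. Let $B\subset\mathbb R^m$ be a ball of radius $K\ge K_0:=12m^2$, and let $Z\subset B$ meet every ball of radius $3$ contained in $B$. Then
$$\|f\|_{C^{m,1}(B)}\le C_K\Big(\sup_Z|f|+\|D^{m+1}f\|_{L^\infty(B)}\Big).\tag{11}$$
For a polynomial of degree at most $m$, this follows from Markov's inequality $|\nabla f|\le m^2K^{-1}\sup_B|f|$, since every point of $B$ is within distance $6$ of $Z$. The general case follows by Taylor's theorem.

Let $0\le\zeta_K\le1$ be continuous, equal to $1$ on $B(0,2K)$, and supported in $B(0,3K)$.

**Lemma 4.** *Let $0<\epsilon<\min(1/4,2-\alpha)$. Let $\nu$ be a measure on $\mathbb R^m$ that gives positive mass to every ball of radius $3$, with*
$$\nu(B(y,T))\le CT^{m-\epsilon}(T+|y|)^{2\epsilon}\qquad(T\ge1).\tag{12}$$
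*Suppose that for all large integers $K$ there is $W_K\in C^{m+1,1}(B(0,K))$ such that $U_K=\Phi*(\zeta_K\nu)+W_K$ satisfies*
$$\mathcal R(\zeta_K\nu)<\infty,\quad\nabla U_K=0,\quad D^2U_K\ge0\qquad\text{on }B(0,K)\cap\operatorname{supp}\nu .$$
*If $\|D^{m+2}W_K\|_\infty\to0$, then $\nu$ is a multiple of Lebesgue measure.*

*Proof.* Put $t=(m+\alpha)/2$, so that $\max(1,m/2)<t<m+1$. Fix a unit vector $e$.

*Local bounds.* Let $|y|\le K/2$, and let $\nu_y$ be the restriction of $\nu$ to $B(y,2K_0)$. On $B(y,K_0)$, write $U_K=\Phi*\nu_y+V$. By (12) and a sum over dyadic annuli, both $\nabla\Phi*\nu_y$ and $D^{m+2}V$ are $O(\langle y\rangle^{2\epsilon})$ there. Since $\nabla U_K$ vanishes on the support, (11) gives $\|\nabla V\|_{C^{m,1}}\le C\langle y\rangle^{2\epsilon}$.

The inequality $\Delta U_K\ge0$ now gives the same bound for $\mathcal R\nu_y$ on the support in $B(y,K_0)$. By Lemma 1(iii), on $B(y,1)$ the $H^{-t}$ norm of $\partial_e\nu$ and the $H^t$ norm of $\partial_eU_K$ are $O(\langle y\rangle^{2\epsilon})$, uniformly in $K$.

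*The limit equation.* A subsequence of $\partial_eU_K$ converges to a function $F$, locally uniformly and weakly in $H^t_{\rm loc}$. This function obeys the same bounds, vanishes on $\operatorname{supp}\nu$, and satisfies (9). For $|\gamma|=m+1$ we have $\partial^\gamma F=(\partial^\gamma\partial_e\Phi)*\nu$ as distributions; the convolution converges at infinity by (12).

Away from the origin, $\hat\Phi=c|\xi|^{-2t}$ with $c>0$. Thus $|D|^{2t}F-c\,\partial_e\nu$ has Fourier transform supported at $0$, and is a polynomial. For any test function $\varphi$, its pairing with $T^{-m}\varphi(\cdot/T)$ is $O(T^{2\epsilon-1})$. The polynomial therefore vanishes, and $|D|^{2t}F=c\,\partial_e\nu$.

*Vanishing.* Choose $a$ with $2a\in\{m,m+1\}$, and put $G=F/P$. Then $a\le t$, $G\in H^t$ and $\partial_e\nu/P\in H^{-t}$. Summing (9) and applying Lemma 2(ii) gives
$$\big\||D|^tG\big\|^2_{L^2}\le CT^{-1}\|G\|_{H^t}^2 .$$
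On the other hand, $G$ has a zero in every cube of side $6$. By the Sobolev and Poincaré inequalities, its supremum on such a cube is bounded by a constant times the $H^{t-1}$ norm of $\nabla G$ there. Summing over cubes gives $\|G\|_{L^2}\le C\|\nabla G\|_{H^{t-1}}$, and interpolation yields
$$\|G\|_{H^t}\le C\big\||D|^tG\big\|_{L^2},\tag{13}$$
with $C$ independent of $T$. For large $T$ we conclude that $G=0$. Hence $\partial_e\nu=0$ for every $e$. □

#### 3.2.3 Nearly Flat Data

Let $\rho_k$ be stable for smooth positive functions $Q_k$, and put $\Psi_k=(L*\rho_k)/Q_k$. We call this a *flat sequence* if:

- $Q_k\to Q_\infty$ in $C^{m+2}_{\rm loc}$;
- $\rho_k(B(x,1))\le Ce^{|x|}$, and all limit points of the supports lie in one slab $|x''|\le R$;
- $\Psi_k\le1$ on $\operatorname{supp}\rho_k$, with equality at a bounded sequence of support points.

Put $Z_\Lambda=\{|x'|<\Lambda,\ |x''|<\Lambda\}$ and $\Psi_\infty=e^{\kappa|x''|^2/2}\ell(x'')/\ell(0)$.

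**Proposition 1.** *Consider a flat sequence with $\kappa>\kappa_m$, and fix a sufficiently large $\Lambda$.*

*(i) We have $\rho_k\to\ell(0)^{-1}dx'\otimes\delta_0$, and $\Psi_k\to\Psi_\infty$ locally uniformly with two derivatives. Moreover,*
$$\lim_{r\to0}\ \limsup_k\ \sup_{x\in Z_\Lambda}\int_{B(x,r)}|x-y|^{\alpha-2}\,d\rho_k(y)=0.\tag{14}$$

*(ii) For large $k$, the support of $\rho_k$ in $Z_\Lambda$ is the entire graph of a $C^1$ map $\phi_k$ over $\{|x'|<\Lambda\}$, and $\|\phi_k\|_{C^1}\to0$. We have $\Psi_k=1$ on this graph and $\Psi_k>1$ elsewhere in $Z_\Lambda$.*

*(iii) We have $\rho_k(B(x,r))/\rho_k(B(y,r))\to1$, uniformly for $x,y$ on the graph and $|x-y|\le r\le1$.*

*Proof. Step 1: the limit.* Let $\rho$ be a subsequential limit. The potentials converge locally uniformly, so $\rho\ne0$ and $L*\rho\le Q_\infty\le1$ on its support. Thus $\rho$ has bounded mass on unit balls. It is stable by (6) and Lemma 1(ii). By Lemma 3, it is uniform on the plane.

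Since $\rho$ has no atoms and $\nabla L$ is bounded, the gradients also converge locally uniformly. By (10),
$$\nabla''\log\Psi_\infty=(\kappa-\omega/\ell)\,x''$$
vanishes only on the plane. All limit points of the supports therefore lie on the plane. The points where $\Psi_k=1$ fix the density as $1/\ell(0)$.

*Step 2: second derivatives.* At a bounded sequence of support points, stability gives $\Delta'L*\rho_k\ge-o(1)$, where $\Delta'$ is the Laplacian in $x'$. Split this integral with a continuous cutoff between the radii $r$ and $2r$.

The outer part converges to that of the uniform plane. This is $O(r^{m+\alpha-2})$, because the full integral over the plane is zero. For small $r$, (5) bounds the inner part above by $-c\int_{B(x,r)}|x-y|^{\alpha-2}d\rho_k$. This proves (14) at support points.

For any other $x$, take a nearest support point $\bar x$ and use $|\bar x-y|\le2|x-y|$ on the support. Hence (14) holds on every bounded set. Together with weak convergence, it gives locally uniform convergence of the second derivatives. These are also the weak derivatives, so $\Psi_k\in C^{1,1}(Z_{\Lambda+4})$ for large $k$. This proves (i).

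*Step 3: a single sheet.* On the plane,
$$D^2\Psi_\infty=\operatorname{diag}\big(0,(\kappa-\kappa_m)I\big).\tag{15}$$
In $Z_{\Lambda+4}$, the function $\Psi_k(x',\cdot)$ is therefore uniformly convex on a fixed ball about $0$. By Step 1, it increases radially outside that ball. It has exactly one critical point $\phi_k(x')$, which is its strict minimum.

Both $\phi_k$ and its Lipschitz constant tend to zero, by (i) and (15). The support lies in the graph of $\phi_k$. It remains to show that it fills this graph.

*Step 4: blow-up below the bandwidth.* Fix a small $\epsilon>0$, depending only on $m$ and $\alpha$. Let $\rho_k'$ be the projection to $\mathbb R^m$ of $\rho_k|_{Z_{\Lambda+4}}$, and put
$$\mathfrak m(y,r)=\int(1-|z-y|/r)_+\,d\rho_k'(z).$$
For $|y|\le\Lambda+2$, call $r\in(0,1]$ *good at $y$* if
$$2^{m-\epsilon}\,\mathfrak m(y,r)<\mathfrak m(y,2r)<2^{m+\epsilon}\,\mathfrak m(y,r).\tag{16}$$
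Let $\beta_k(y)$ be the largest scale that is not good, or $0$ if all scales are good. By Step 1, $\bar\beta_k:=\sup_y\beta_k(y)\to0$.

**Claim.** *Let $|y_k|\le\Lambda+3/2$ and $0<r=r_k\to0$. Suppose that, for every $K$, eventually $\beta_k\le2r$ on $B(y_k,Kr)$. Let $\nu_k$ be the image of $\rho_k'/\mathfrak m(y_k,3r)$ under $y\mapsto(y-y_k)/r$. Then a subsequence of $\nu_k$ converges to a positive multiple of Lebesgue measure.*

To prove the claim, put $S=r^\alpha\mathfrak m(y_k,3r)$. Iterating (16) gives, for $r\le T\le1$,
$$cr^{m+\alpha+\epsilon}\le S\le Cr^{m+\alpha-\epsilon},\qquad\rho_k'(B(y_k,T))\le C\min\{T^{m-\epsilon},\,Sr^{-\alpha}(T/r)^{m+\epsilon}\}.\tag{17}$$
In particular $S=o(r^2)$, and a subsequence of $\nu_k$ has a limit $\nu\neq0$. This limit satisfies (16), with weak inequalities, at all centers and all scales at least $3$. So every ball of radius $3$ has positive mass. Comparing $B(y,T)$ with $B(y,T+|y|)$, and then with a ball about $0$, gives (12).

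We now construct the functions $W_K$ of Lemma 4. Fix $K\ge K_0$; the $o(\cdot)$ terms below refer to $k\to\infty$. Split $\Psi_k$ into a near and a far part:
$$\rho_{\rm n}=\zeta_K\Big(\frac{x'-y_k}r\Big)\rho_k|_{Z_{\Lambda+4}},\qquad\Psi_{\rm n}=\frac{(L-L(0))*\rho_{\rm n}}{Q_k},\qquad\Psi_{\rm f}=\Psi_k-\Psi_{\rm n}.$$
Work in the box $|x'-y_k|<Kr$, $|x''-\phi_k(y_k)|<r$. There $|\Psi_{\rm n}|+r|\nabla\Psi_{\rm n}|\le C_KS$, and $D^2\Psi_{\rm n}=o(1)$ by (14). Hence $D^2\Psi_{\rm f}$ tends uniformly to the matrix (15).

The far part is smooth in the box. Summing $|D^iL|\le C|x|^{\alpha-i}$ over dyadic annuli, with (17), gives
$$|D^i\Psi_{\rm f}|\le Cr^{-\epsilon}\quad(i\le m+1),\qquad|D^{m+2}\Psi_{\rm f}|\le CSr^{-m-2}K^{\alpha-2+\epsilon}+Cr^{-\epsilon}.\tag{18}$$
Here $C$ is independent of $K$. In particular $|D^3\Psi_{\rm f}|=o(1/r)$, also when $m=1$.

On the graph of $\phi_k$ we have $|\nabla''\Psi_{\rm f}|=|\nabla''\Psi_{\rm n}|\le C_KS/r=o(r)$. By uniform convexity, the equation $\nabla''\Psi_{\rm f}=0$ defines a smooth graph $x''=\psi(x')$ in the box, with
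$$|\psi-\phi_k|\le C_KS/r,\qquad D\psi=o(1).\tag{19}$$
Put $W(x')=\Psi_{\rm f}(x',\psi(x'))$.

Implicit differentiation expresses $D^{m+2}W$ as a polynomial in the derivatives of $\Psi_{\rm f}$ and the bounded inverse of its normal Hessian. The derivatives of order $m+2$ enter linearly, with bounded coefficients. By (18), the other terms are $O(r^{-C_m\epsilon})$ for a constant $C_m$. We choose $\epsilon$ so that $(C_m+1)\epsilon<2-\alpha$, which makes them $o(Sr^{-m-2})$. Thus the rescaled function $\widetilde W_k(z)=(W(y_k+rz)-W(y_k))/S$ satisfies
$$|D^{m+2}\widetilde W_k|\le CK^{\alpha-2+\epsilon}+o(1)\qquad\text{on }B(0,K).\tag{20}$$

Let $x$ be a support point in the box. For a unit vector $e\in\mathbb R^m$, put $\bar e=(e,D\psi(x')e)$. At $(x',\psi(x'))$, the first two derivatives of $\Psi_{\rm f}$ in the fixed direction $\bar e$ equal $\partial_eW$ and $\partial_e^2W$. We have $D^2\Psi_{\rm f}\,\bar e=o(1)$ and $D^3\Psi_{\rm f}=o(1/r)$. By (19), moving to $x$ changes these two derivatives by $o(S/r)$ and $o(S/r^2)$, respectively.

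Rescale space by $x\mapsto(x-(y_k,\phi_k(y_k)))/r$. Let $\tilde\rho_k$ be the image of $\rho_{\rm n}/\mathfrak m(y_k,3r)$, and let $\tilde x=(z,o(1))$ be the image of $x$. Stability at $x$ becomes
$$\begin{aligned}\partial_{\bar e}\Phi*\tilde\rho_k(\tilde x)+Q_k(x)\,\partial_e\widetilde W_k(z)&=o(1),\\ \partial_{\bar e}^2\Phi*\tilde\rho_k(\tilde x)+Q_k(x)\,\partial_e^2\widetilde W_k(z)&\ge-o(1).\end{aligned}\tag{21}$$
Here $Q_k(x)\to1$. Also $\tilde\rho_k\to(\zeta_K\nu)\otimes\delta_0$, since the slope of $\phi_k$ tends to zero.

The first line of (21) bounds $\nabla\widetilde W_k$ on $\operatorname{supp}\nu_k$, which meets every ball of radius $3$ in $B(0,K)$. By (11) and (20), a subsequence of $\widetilde W_k$ converges in $C^2$ to a function $W_K$ with $|D^{m+2}W_K|\le CK^{\alpha-2+\epsilon}$.

For an orthonormal basis $e_i$ of $\mathbb R^m$,
$$\sum_i\partial_{\bar e_i}^2\Phi\le-(m+\alpha-2-o(1))\,|\cdot|^{\alpha-2}.$$
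So the second line of (21) bounds $\mathcal R\tilde\rho_k(\tilde x)$. Lemma 1(ii) now passes (21) to the limit at every point of $B(0,K)\cap\operatorname{supp}\nu$. All hypotheses of Lemma 4 hold, and the claim follows.

*Step 5: no holes.* Suppose that, for infinitely many $k$, some $y$ with $|y|\le\Lambda+1$ has $\beta_k(y)>0$. If a point within distance $\bar\beta_k^{-1/2}\beta_k(y)$ of $y$ has more than twice this value of $\beta_k$, move to it, and repeat. The process stops after a total displacement of at most $2\bar\beta_k^{1/2}$.

The final point $y_k$ and the scale $r_k=\beta_k(y_k)$ satisfy the hypotheses of the claim. Hence $\mathfrak m(y_k,2r_k)/\mathfrak m(y_k,r_k)\to2^m$ along a subsequence. This contradicts the fact that $r_k$ is not good.

For large $k$, all scales are therefore good at all $|y|\le\Lambda+1$, and
$$cr^{m+\epsilon}\le\rho_k'(B(y,r))\le Cr^{m-\epsilon}\qquad(0<r\le1).$$
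The lower bound shows that the support fills the graph. The upper bound shows that $\Psi_k\in C^2(Z_\Lambda)$, so $\phi_k\in C^1$ by the implicit function theorem.

Since $\nabla\Psi_k=0$ on this connected graph, $\Psi_k$ is constant on it, and the constant is $1$. With Step 3, this proves (ii). Finally, (iii) follows from the claim along radii that tend to zero, and from Step 1 along radii bounded below. □

#### 3.2.4 Curved Manifolds

Assume (4), and take $h$ small. Let $d_j$ be the distance to the dilated component $M_j$, and put $A_j=h^{m_j/\mu}$. We have
$$\bar q(x)=(b/s)^n\,\mathbb E\,e^{-|x-X_1|^2/2s^2},$$
with $b$ and $s$ bounded above and below. Thus $\bar Q:=\bar q^{1/\mu}\asymp A_j$ on $M_j$.

Place the origin at a point of $M$ and align $\mathbb R^m$ with the tangent space. Then $\bar Q/\bar Q(0)-Q_\infty\to0$ in $C^\infty_{\rm loc}$ as $h\to0$, uniformly in the chosen point, because the dilated manifold flattens and its density becomes locally constant.

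**Lemma 5.** *With probability at least $1-Ch$, the following hold.*

*(i) Where $d_j\le h^{-1/2}$, the derivatives of $q-\bar q$ of orders $0,\dots,n+2$ are bounded by $h^{m_j+3}$.*

*(ii) Everywhere, $Q\le C\sum_jA_je^{-\kappa'd_j^2/2}$, where $\kappa'=\frac{1-\eta/2}{1-\eta}>1$.*

*Proof.* (i) Each summand of each derivative is bounded and has second moment $O(h^{m_j})$. At a fixed point, Bernstein's inequality bounds the probability of a deviation $h^{m_j+3}/2$ by $2\exp(-cNh^{m_j+6})\le2e^{-c/h}$. The derivatives are uniformly Lipschitz, so a net of size polynomial in $1/h$ suffices.

(ii) Put $\theta=1-\eta/4$. Cauchy–Schwarz gives $|x-X_i|^2/s^2\le|x-Y_i|^2/b^2+|\xi_i|^2$, so
$$e^{-|x-Y_i|^2/2b^2}\le V_i\,e^{-\theta|x-X_i|^2/2s^2},\qquad V_i=e^{\theta|\xi_i|^2/2}.$$
The variable $V_i$ has a finite moment of order $p=1+\eta/4$. Cover $M_j$ by $O(h^{-m_j})$ unit lattice cubes. Each contains $X_i$ with probability $O(h^{m_j})$.

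For independent centered variables and $1\le p\le2$, one has $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$ [24]. Hence, for each cube,
$$\frac1N\sum_{X_i\in\text{cube}}V_i\le Ch^{m_j}$$
except with probability $C(Nh^{m_j})^{-\eta/4}\le Ch^{m_j+1}$. Take a union bound and sum over the cubes. Lowering $\theta$ to $1-\eta/2$ absorbs this sum. Finally use $\mu s^2\le1-\eta$. For $N=\infty$, replace the averages by expectations. □

From now on we work on this event.

**Lemma 6.** *Suppose $u\le Q$ on $\operatorname{supp}\rho$. Then*
$$\rho(B(y,1))\le CA_je^{|y-x|}\qquad(x\in M_j,\ y\in\mathbb R^n).\tag{22}$$
*If also $u\ge Q$ on $M$, there is $R_0$, independent of $h$, such that every ball of radius $R_0$ centered on $M$ meets the support, and $u>Q$ at distance at least $R_0$ from $M$.*

*Proof.* Evaluating $u$ at a support point in $B(y,1)$, if there is one, gives $\rho(B(y,1))\le C\sup_{B(y,1)}Q$. By Lemma 5, $Q\le CA_j$ within distance $c/h$ of $M_j$. Farther away, $Q\le1\le A_je^{c/h}$. This proves (22).

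If $u(x)\ge Q(x)\ge cA_j$ at $x\in M_j$, then (22) and the Gaussian decay of $L$ give $\rho(B(x,R_1))\ge cA_j$ for a fixed $R_1\geq1$. Consequently
$$u\ge c\sum_jA_je^{-(d_j+R_1+1)^2/2}.$$
Since $\kappa'>1$, this exceeds the bound in Lemma 5(ii) once all $d_j$ are large. □

*Proof of Theorem 1(a)–(c).* First minimize $E$ over measures in a large closed ball containing $M$. A minimizer $\rho_*$ exists because $L$ is continuous and positive. Adding point masses and varying the total mass show that its potential satisfies $u_*\ge Q$ on the ball, with equality on the support. Lemma 6 then gives
$$u_*\ge Q\ \text{ on }\mathbb R^n,\qquad u_*=Q\ \text{ on }\operatorname{supp}\rho_*.\tag{23}$$
For any finite nonnegative $\rho$,
$$E(\rho)-E(\rho_*)=\int(u_*-Q)\,d\rho+\frac12\iint L\,d(\rho-\rho_*)\,d(\rho-\rho_*).\tag{24}$$
Since $\hat L>0$, condition (23) characterizes the unique global minimizer. By Lemma 1(i), $\rho_*$ is stable.

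We may assume $R\ge R_0$. Let $\rho$ be any stable measure within distance $R$ of $M$ such that $\Psi\le1$ on its support. Let $M_\rho$ be the set of nearest points on $M$ to the support points where $\Psi=1$.

Take any sequence of such configurations with $h\to0$. Center each at a point of $M_\rho$, align the tangent space with $\mathbb R^m$, and divide $\rho$ and $Q$ by $\bar Q(0)$. By Lemma 5 and (22), a subsequence is a flat sequence with $\kappa>\kappa_m$. Arguing by contradiction, the conclusions of Proposition 1, with $\Lambda>R$, hold for small $h$ uniformly at all points of $M_\rho$.

The set $M_\rho$ is closed. It is also open, because nearest-point projection is a local diffeomorphism from the graph in Proposition 1(ii) to $M$. So $M_\rho$ is a union of components. Over these components, each normal disc of radius $R$ contains exactly one support point. We have $\Psi=1$ at that point and $\Psi>1$ on the rest of the disc. The support points form the graph of a $C^1$ normal field, whose size and derivative tend to zero with $h$.

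For $\rho=\rho_*$, Lemma 6 and (23) show that $M_\rho$ meets every component. This proves (a), and also that $\{u_*=Q\}=\Gamma$. Part (b) is Proposition 1(iii).

For (c), scale $\rho$ so that the maximum of $\Psi$ on its support is $1$. Then $M_\rho=M$ by connectedness. Thus $u=Q$ on the support, and $u\ge Q$ within distance $R$ of $M$. Lemma 6 extends this inequality to $\mathbb R^n$. So $\rho$ satisfies (23) and equals $\rho_*$. □

#### 3.2.5 Shrinkage

*Proof of Theorem 1(d).* We construct an approximate equilibrium on
$$\tilde M=\{x+\tfrac12(1-\mu)s^2\mathbf H(x):x\in M\}$$
and compare it with $\rho_*$.

*Construction.* For this step we use the original units. Error terms hold with all derivatives along the manifold, and interactions between components are exponentially small. For a smooth density $\theta$ on an $m$-dimensional component of $M$ or $\tilde M$, we have on that component
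$$L*(\theta\,\mathrm{vol})=h^m\ell(0)\big(\theta+O(h^2)\big),\qquad\nabla^\perp L*(\theta\,\mathrm{vol})=h^m\ell(0)\big(\tfrac12\theta\mathbf H+O(h^2)\big).\tag{25}$$
The tangential gradient is $O(h^m)$.

To see this, write nearby points as a graph over the tangent plane, $y=x+h\xi+\frac{h^2}2\mathrm{II}(\xi,\xi)+\cdots$. After division by $h^m$, the integrands in (25) are smooth in $(x,h)$, with derivatives integrable in $\xi$. They are invariant under $(\xi,h)\mapsto(-\xi,-h)$, so odd orders vanish. The leading terms follow from $\int_{\mathbb R^m}\xi_i\xi_lw\,d\xi=\delta_{il}\ell(0)$.

The same computation applies to a Gaussian kernel. For a bounded normal vector $z$ at $x\in M$,
$$e^{-|x+s^2z-y|^2/2s^2}=e^{-s^2|z|^2/2}\,e^{z\cdot(y-x)}\,e^{-|x-y|^2/2s^2}.$$
Applying the computation to the density $p_M(y)e^{z\cdot(y-x)}$ gives
$$\nabla^\perp\log\bar q(x+s^2z)=-z+\tfrac12\mathbf H+O(h^2).$$
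The normal spaces and mean curvature vectors of $M$ and $\tilde M$ differ by $O(h^2)$. Taking $z=\frac12(1-\mu)\mathbf H$, we obtain $\nabla^\perp\log\bar Q=\frac12\mathbf H+O(h^2)$ on $\tilde M$. Also, $\bar Q/A_j$ has bounded derivatives along $\tilde M_j$.

Start with $\theta_0=\bar Q/(h^m\ell(0))$ on $\tilde M$, and add the correction $(\bar Q-L*(\theta_0\mathrm{vol}))/(h^m\ell(0))$. This gives a positive measure $\tilde\rho$ on $\tilde M$. By (25), $L*\tilde\rho-\bar Q$ has value $O(h^4A_j)$ and normal gradient $O(h^2A_j)$ on $\tilde M_j$.

Return to the dilated units, and put $\tilde U=L*\tilde\rho-Q$. By Lemma 5(i), its value and normal gradient are $O(h^3A_j)$ in $C^{n+1}(\tilde M_j)$. For $x\in\tilde M$ and normal $z$, put
$$J(x+z)=\chi(|z|)\big(\tilde U(x)+z\cdot\nabla\tilde U(x)\big),$$
where $0\le\chi\le1$ is smooth, equals $1$ on $[0,1]$, and vanishes beyond $2$. Then $J=O(h^3A_j)$ in $C^{n+1}$ near $\tilde M_j$.

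*Energy comparison.* The function $\tilde U-J$ vanishes on $\tilde M$ together with its normal gradient. Since $\tilde\rho(B(x,r))\le CA_jr^m$ near $\tilde M_j$, its normalized potential converges locally in $C^2$ to that of the uniform plane. Because $\kappa>\kappa_m$, the function $\tilde U-J$ is therefore convex on normal discs of a fixed small radius. As $\Gamma$ is within $o(1)$ of $\tilde M$, we get $\tilde U-J\ge0$ on $\Gamma$.

Put $U=u_*-Q$ and $\nu=\rho_*-\tilde\rho$. By (23),
$$\int P^{-2}(L*\nu+J)\,d\nu=-\int P^{-2}U\,d\tilde\rho-\int P^{-2}(\tilde U-J)\,d\rho_*\le0 .$$
Center $P$ at any point of $\tilde M_j$. Take $2a>n+n/\mu$, which makes the other components negligible. With $t=(n+\alpha)/2$, Lemma 2(i) gives
$$\|\nu/P\|_{H^{-t}}\le C\|J/P\|_{H^t}\le Ch^3A_j.\tag{26}$$

*Uniform distance.* Let $d_*$ be the largest distance to $\tilde M_j$ from the corresponding component of $\Gamma$. Choose coordinates so that it is attained at $d_*e$, where $0\in\tilde M_j$ and $e$ is a unit normal there. Locally $\tilde M$ is a graph $y''=f(y')$ with $f(0)=0$ and $Df(0)=0$.

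We have $\nabla U(d_*e)=0$. By Proposition 1(i), $\partial_e^2U\ge cA_j$ on the segment from $0$ to $d_*e$. Therefore
$$cA_jd_*\le|\partial_eU(0)|\le Ch^3A_j+\Big|\int w(y)\,e\cdot y\,d\nu(y)\Big|.\tag{27}$$
Split the integrand as $g_1+g_2$, where
$$g_1(y)=\chi(|y|/r)\,w(y)\,e\cdot(y''-f(y')).$$
This part vanishes on $\tilde M$ and is bounded by $2d_*w$ on $\Gamma$. By (14), we can fix $r$ so small that $|\int g_1\,d\nu|\le\frac c2A_jd_*$.

Near $0$, the rest is $g_2=w\,e\cdot f(y')$, so $|D^ig_2|\le C|y|^{\alpha-i}$. Its dyadic piece at scale $2^{-l}$ has $H^t$ norm $O(2^{-l\alpha/2})$. Away from $0$, it is smooth with Gaussian decay. Hence $\|Pg_2\|_{H^t}\le C$, and (26) gives $|\int g_2\,d\nu|\le Ch^3A_j$.

Now (27) yields $d_*\le Ch^3$, which is $Ch^4$ in the original units. Since $\tilde M$ is a graph of small slope over $M$, this proves (d). □

### 3.3 Discrete Consolidation

Restricting (3) to measures on a finite candidate set gives a strictly convex quadratic program in nonnegative weights. The candidates with nonzero weight approximate $\Gamma$, with no thresholding.

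**Corollary 1.** *On the event of Theorem 1, let $\mathcal X_k$ be finite subsets of a fixed ball, with $\sup_{x\in\Gamma}\operatorname{dist}(x,\mathcal X_k)\to0$. Let $\rho_k$ minimize $E$ among measures on $\mathcal X_k$. Then $\operatorname{supp}\rho_k\to\Gamma$ in Hausdorff distance.*

*Proof.* Moving the mass of $\rho_*$ to nearest candidates shows that $E(\rho_k)\to E(\rho_*)$. By (24) and Cauchy–Schwarz for the kernel $L$, we get $L*\rho_k\to u_*$ uniformly. Hence $\rho_k\to\rho_*$, and the supports approach every point of $\Gamma$. Conversely, $L*\rho_k=Q$ on $\operatorname{supp}\rho_k$, so all limit points of the supports lie in $\{u_*=Q\}=\Gamma$. □

## 4 Results

Theorem 1 recovers the number of clusters, and the dimension and topology of each, from one convex program. We now show that its conditions on the noise and on the kernel cannot be dropped. Throughout this section, $N=\infty$.

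### 4.1 Different Noise Levels

**Proposition 2.** *Let $M$ be connected and $1\le\alpha<2$. Fix the ratios $b/h$ and $\sigma/h$ so that*
$$\mu s^2>\frac{m+\alpha-2}m\,h^2 .$$
*Then there is $c>0$ such that, for $h<c$, no stable measure is supported within distance $ch$ of $M$.*

*Proof.* Otherwise there are stable measures within distance $o(h)$ of $M$ along a sequence $h\to0$. Center at a maximum of $\Psi$ on the support and normalize as in Section 3.2.4. As at the start of the proof of Proposition 1, we obtain a nonzero limit that is stable for $Q_\infty$ and has bounded mass on unit balls. It is supported in the plane.

If $m+\alpha>2$, Lemma 3 shows that this limit is uniform. The normal Hessian of $\log\Psi$ is then $(\kappa-\kappa_m)I<0$, a contradiction. If $m=\alpha=1$, the limit is a nonzero measure on a line. At a point of positive lower density, $\int|x-y|^{-1}d\rho$ diverges locally, which contradicts (2). □

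In particular, median repulsion in (1) cannot consolidate curves, whatever the repulsion strength. An exponent $1<\alpha<2$ repairs this.

The threshold also agrees with an observation in [1]. On a uniform plane, (10) shows that the repulsion parameter used there corresponds to $\mu'=\kappa_m\mu$. For $b=h$, our condition becomes $\sigma^2<\frac{1-\mu'}{\mu'}h^2$. This is the Gaussian criterion that Wu et al. found to predict their experiments with median repulsion.

### 4.2 Different Kernels

**Proposition 3.** *Let $\alpha=2$, let $M$ be the unit circle in $\mathbb R^2$, and fix any $h$ and $s$ with $s^2\le(1-\eta)h^2$. Let $p_M\propto1+e^{-\sqrt k}\cos k\vartheta$. For large $k$, the support of a minimizer of $E$ cannot be a closed curve that surrounds the origin in the annulus $\frac12\le|x|\le1+\eta$.*

*Proof.* Suppose it is. The minimizer satisfies (23), so its mass is bounded independently of $k$. By strict convexity, it is invariant under rotation by $2\pi/k$. We use the Bessel expansion $e^{z\cos\vartheta}=\sum_lI_{|l|}(z)e^{il\vartheta}$, with
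$$\frac{(z/2)^l}{l!}\le I_l(z)\le e^z\frac{(z/2)^l}{l!}\qquad(z\ge0).$$
Only frequencies divisible by $k$ occur in $u$. In polar coordinates on the annulus, this gives
$$Q(r,0)-Q(r,\tfrac\pi k)\ge\frac{ce^{-\sqrt k}}{k!}\Big(\frac r{2s^2}\Big)^k,\qquad\big|u(r,0)-u(r,\tfrac\pi k)\big|\le\frac C{k!}\Big(\frac{(1+\eta)r}{2h^2}\Big)^k .$$
Since $(1+\eta)s^2<h^2$, the first quantity is larger for large $k$. Thus
$$(u-Q)(r,\pi/k)>(u-Q)(r,0)\ge0 .$$
The support misses the ray $\vartheta=\pi/k$, a contradiction. □

These densities converge to the uniform one with all derivatives. Theorem 1 therefore fails at $\alpha=2$: at any bandwidth, an arbitrarily small smooth change of the sampling density can prevent Gaussian repulsion from producing a circle.

## 5 Conclusions

With a repulsion kernel that is suitably singular at the origin, consolidation has an equilibrium that is a closed manifold of the right dimension and isotopy type. This equilibrium solves a convex program and is evenly filled at every scale. On a connected manifold it is, up to its total mass, the only stable state nearby. Repulsion multiplies the curvature shrinkage by $1-\mu$, which makes precise the cancellation suggested in [1].

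Our compactness argument gives no explicit value of $h_*$, and we have not optimized the sample size. We have not treated convergence of the flow, the original normalization for non-Gaussian kernels, or manifolds with boundary.
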